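# The Energy Cost of Continuous-time Distributed Optimization without Communication or Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nodes that are diffusively coupled over a connected undirected graph can minimize the sum of their costs using only their own states, their own costs and a common clock. The known law for this task generally spends infinite energy, measured by the $L^1$ norm of the inputs. We determine when this can be avoided. Consider strictly convex differentiable costs, a compact convex constraint set with nonempty interior, and a bounded continuous function $\kappa\ge0$. Some law with one-sided Lipschitz constant $\kappa(t)$ solves all such problems with finite energy, from every initial time and state, if and only if $\int_0^\infty\kappa\,dt=\infty$. Given bounds on the costs, the initial states and the connectivity, the energy can then be brought within any $\eta>0$ of the centralized minimum. For scalar strongly convex problems with bounded gradients on a fixed network, the least integral of $\kappa$ that gives accuracy $\eta$ with excess energy $\eta$ is of exact order $1/\eta$.

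**Keywords:** Distributed Optimization; Set Constraint; Control Energy; Persistence Condition; Lower Bound.

## 1. INTRODUCTION

Many distributed optimization methods combine local gradient steps with averaging between neighbours; see Nedić et al. (2010). In a physical network, the plant itself may do the averaging. Liu et al. (2014) proved convergence of a continuous-time algorithm with consensus, gradient and projection terms, and applied it to a building in which heat exchange between zones supplies the consensus term. The resulting controller reads one thermometer, sends no messages and has no internal state.

This simplicity has a price. The gradient gain must satisfy the persistence condition $\int_0^\infty\alpha\,dt=\infty$. Zones with different preferences therefore heat and cool against each other forever, and their total consumption is infinite. A central controller could reach the same temperatures with a finite amount of heat.

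Later work on constrained optimal consensus, such as Qiu et al. (2016), retains a persistent gain. Integral feedback (Wang and Elia (2010), Kia et al. (2015)) and zero-gradient-sum dynamics (Lu and Tang (2012)) avoid it. They converge exponentially on unconstrained smooth strongly convex problems, and hence with finite energy. However, they use the states of neighbours, together with internal states or a special initialization. On the negative side, Shi et al. (2012) showed that a class of time-invariant laws reaches exact optimal consensus only if the costs share a minimizer. Qu and Li (2018) excluded linear convergence for a class of memoryless iterations. Neither result concerns energy. We know of no earlier finite-energy law that works without communication and memory, nor of an earlier obstruction to one.

In this paper we show that the deciding quantity is the expansion rate of the law, that is, its one-sided Lipschitz constant in the node's own state. The law of Liu et al. (2014) has rate zero. We prove that if the rate is integrable, a law that converges from every initial time and state spends infinite energy on all but exceptional quadratic problems. Conversely, any bounded continuous nonintegrable rate permits finite energy, and nearly minimal energy on bounded classes of problems. For scalar strongly convex problems on a fixed network, we find the exact order of the trade-off between expansion and excess energy.

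The constructions use a narrow wave that travels through the state space and carries the nodes only while an averaged test is favourable. Transport by travelling waves is familiar in physics; see Borromeo and Marchesoni (1998). We also borrow three standard ideas: strongly coupled nodes follow their averaged vector field (Lee and Shim (2020)), cellwise lower bounds can locate a global minimizer (Horst and Tuy (1996)), and monotone operators are locally bounded in the interior of their domains (Rockafellar (1969)).

Throughout, $|\cdot|$ is the Euclidean norm, $B(z,\rho)$ is an open ball, and $P_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$. We write $a_+=\max\{a,0\}$, $\operatorname{sat}(a)=\max\{-1,\min\{a,1\}\}$ and $w(a)=(1-|a|)_+$. Differential inequalities hold almost everywhere.

## 2. PRELIMINARIES

### 2.1 Diffusively Coupled Nodes

Consider $n\ge2$ nodes with states $x_i\in\mathbb R^m$ and dynamics

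$$\dot x_i=\sum_{j=1}^n a_{ij}(x_j-x_i)+u_i,\tag{1}$$

where $a_{ij}=a_{ji}\ge0$ are the weights of a connected graph. Let $L$ be its Laplacian and $\lambda_2>0$ the second smallest eigenvalue of $L$. The entries of $e^{-Lt}$ lie in $[0,1]$ for $t\ge0$. Put

$$\bar x=\frac1n\sum_i x_i,\qquad D=\Big(\frac1n\sum_i|x_i-\bar x|^2\Big)^{1/2}.$$

**Lemma 1.** Every solution of (1) satisfies $|x_i-\bar x|\le\sqrt n\,D$ and

$$\dot{\bar x}=\frac1n\sum_i u_i,\qquad \dot D\le-\lambda_2D+\max_i|u_i|.\tag{2}$$

If all nodes start from a point $p$ at time $0$, then

$$|x_i(t)-p|\le\sum_j\int_0^t|u_j|\,d\tau.\tag{3}$$

*Proof.* The first bound is immediate, and summing (1) gives $\dot{\bar x}$. The definition of $\lambda_2$ and the Cauchy–Schwarz inequality give $D\dot D\le-\lambda_2D^2+D\max_i|u_i|$. Since $\dot D=0$ almost everywhere on $\{D=0\}$, (2) follows. Variation of constants gives (3). ∎

### 2.2 Local Laws

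Node $i$ holds a cost $f_i$. A *local law* is a feedback

$$u_i=\phi_i(t,x_i;f_i)$$

that is measurable in $t$, continuous in $x_i$ and locally bounded in $(t,x_i)$. It may depend arbitrarily on $f_i$, the graph and the constraint set. It may not depend on the other costs or states. A locally integrable function $\kappa\ge0$ is an *expansion rate* of the law if

$$\langle\phi_i(t,x;f)-\phi_i(t,y;f),\,x-y\rangle\le\kappa(t)|x-y|^2\tag{4}$$

for all $i,t,x,y$ and all admissible costs $f$. All laws below are assumed to have an expansion rate.

**Lemma 2.** Under a local law, (1) has a unique global forward solution $x=(x_1,\dots,x_n)$ from every initial time $t_0$ and state. If $y$ solves the same equations with an added input $e$, and $y(t_0)=x(t_0)$, then

$$|x(t)-y(t)|\le \exp\Big(\int_{t_0}^t\kappa\,d\tau\Big)\int_{t_0}^t|e|\,d\tau.$$

*Proof.* Local existence is Carathéodory's theorem. Since $L$ is positive semidefinite, (4) gives $\frac d{dt}|x|\le\kappa|x|+|\phi(t,0)|$ and $\frac d{dt}|x-y|\le\kappa|x-y|+|e|$. Apply Gronwall's inequality. ∎

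## 3. PROBLEM STATEMENT

The nodes are to agree on the solution $x^*$ of

$$\min_{x\in\mathcal X}F(x),\qquad F=\frac1n\sum_{i=1}^n f_i.\tag{5}$$

The assumptions of Liu et al. (2014) are the following.

**A1:** The nonempty set $\mathcal X\subset\mathbb R^m$ is compact and convex.

**A2:** Each $f_i:\mathbb R^m\to\mathbb R$ is differentiable and strictly convex.

**A3:** The graph is fixed, undirected and connected.

We assume A3 throughout. A law *solves* (5) if $x_i(t)\to x^*$ for all $i$, from every initial time $t_0\ge0$ and every initial state. Thus it must recover from a displacement of the state without a reset of the clock. Liu et al. (2014) showed that, under A1–A3, the law

$$u_i=-\alpha(t)\nabla f_i(x_i)+P_{\mathcal X}(x_i)-x_i\tag{6}$$

solves (5) whenever $\alpha>0$ is continuous, vanishing and nonintegrable. It has expansion rate $0$, because $\nabla f_i$ is monotone and $P_{\mathcal X}$ is nonexpansive.

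Define the energy per node and the error of the mean by

$$E[a,b]=\frac1n\sum_i\int_a^b|u_i|\,dt,\qquad V(t)=|\bar x(t)-x^*|.$$

In a building, $E$ measures heat supplied plus heat removed. By (2), any inputs that steer the nodes to $x^*$ satisfy

$$E[t_0,\infty]\ge V(t_0).\tag{7}$$

A central controller attains equality by applying $u_i=x^*-\bar x(t_0)$ for one unit of time. We ask how close a local law can come to (7).

The *quadratic problem* with set-points $r=(r_1,\dots,r_n)\in\mathcal X^n$ has $f_i(x)=\frac12|x-r_i|^2$. Under A1, its solution is the mean $\bar r$.

## 4. ENERGY AND CONVERGENCE ANALYSIS

We state the main results first and prove them in the subsections that follow.

**Theorem 3.** Let $\mathcal X$ satisfy A1 and have nonempty interior. Suppose a local law solves every quadratic problem and has an expansion rate with $\int_0^\infty\kappa\,dt<\infty$. Fix a node $i$. For all but countably many $a\in\mathcal X$, there is an affine hyperplane $H_i(a)$ such that

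$$\int_{t_0}^\infty|u_i|\,dt=\infty$$

along every trajectory of every quadratic problem with $r_i=a$ and $\bar r\notin H_i(a)$.

For $m=1$, the hyperplane is a single point. The converse requires no convexity.

**Theorem 4.** Let $\mathcal X\subset\mathbb R^m$ be nonempty and compact, and let $0<\eta\le1$. Let $\kappa\ge0$ be bounded and continuous, with $\int_0^\infty\kappa\,dt=\infty$. There is a local law with the following properties.

(a) It is the same at all nodes, is independent of $n$ and the graph, and is $\kappa(t)$-Lipschitz in the state.

(b) It solves (5) with finite energy whenever the costs are continuous on $\mathcal X$ and $F$ has a unique minimizer there.

(c) If, in addition, $\max_{\mathcal X}f_i-\min_{\mathcal X}f_i\le1$ for all $i$, then

$$E[t_0,\infty]\le(1+\eta)V(t_0)+\eta\Big(1+\frac{1+D(t_0)}{\lambda_2}\Big).\tag{8}$$

**Corollary 5.** Let $\mathcal X$ satisfy A1 and have nonempty interior, and let $\kappa\ge0$ be bounded and continuous. Some local law with expansion rate $\kappa$ solves every problem satisfying A2 with finite energy if and only if $\int_0^\infty\kappa\,dt=\infty$.

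*Proof.* Sufficiency is Theorem 4. For necessity, fix a nonexceptional $r_1$ in Theorem 3. The possible means fill $(r_1+(n-1)\mathcal X)/n$, which lies in no hyperplane. ∎

The law of Theorem 4 uses the whole of $f_i$ and is very slow. For scalar states, the derivative at the current state suffices, as in (6), and the time can be bounded.

**Theorem 6.** Let $\mathcal X=[0,1]$, fix the graph, and let $\eta,\mu\in(0,1]$. There are a law $u_i=\phi(t,x_i,f_i'(x_i))$ with expansion rate $\kappa\le1$ and a time $T$ such that

$$\int_0^T\kappa\,dt\le\frac{C\ln(2/\mu)}{\eta},\qquad T\le\frac{C'\ln^4(2/\eta)}{\eta}.\tag{9}$$

Here $C$ is absolute and $C'$ depends only on $n,\lambda_2,\mu$. For all costs satisfying A2 and $|f_i'|\le1$ on $\mathcal X$, the following hold.

(a) The law solves (5) with finite energy, and no two inputs ever have opposite signs at the same time.

(b) If $t_0=0$ and $D(0)\le1$, then $E[0,\infty]\le V(0)+\eta$.

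(c) If, in addition, $\bar x(0)\in\mathcal X$ and $F$ is $\mu$-strongly convex on $\mathcal X$, then $|x_i(t)-x^*|\le\eta$ for all $i$ and all $t\ge T$.

**Theorem 7.** Let $\mathcal X=[0,1]$ and $0<\eta\le1/(48n)$. Suppose a local law with expansion rate $\kappa$ achieves

$$E[0,T]\le V(0)+\eta,\qquad V(T)\le\eta$$

for every quadratic problem and every initial state $x_1(0)=\dots=x_n(0)\in\mathcal X$. Then

$$\int_0^T\kappa\,dt\ge\frac1{336\,n\eta}.$$

These quadratic problems satisfy the hypotheses of Theorem 6. Hence, on each fixed network, the first bound in (9) has the optimal order in $\eta$. Among laws with $\kappa\le1$, the second is optimal up to its logarithmic factor.

### 4.1 Necessity of persistent expansion

We prove Theorem 3. Write $\phi_i(t,x;a)$ for the law of node $i$ with set-point $a$. Let $S(a)$ be the set of means $\bar r$ of those problems with $r_i=a$ in which node $i$ spends finite energy along some trajectory. Let $U(a)$ be the interior of the convex hull of $S(a)$.

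We first show that every $p\in U(a)$ has a neighbourhood on which $|\phi_i(t,\cdot\,;a)|$ is bounded, for large $t$, by an integrable function of $t$.

Choose $p_1,\dots,p_N\in S(a)$ and $\rho>0$ such that the convex hull of these points contains $B(p,3\rho)$. For each $l$ there is a trajectory $y_l(t)\to p_l$ of node $i$ whose input $v_l(t)=\phi_i(t,y_l(t);a)$ is integrable. Take $t$ so large that $|y_l(t)-p_l|\le\rho$ for all $l$, and let $x\in B(p,\rho)$. Then $|x-y_l(t)|\le R$ for a constant $R$.

For every unit vector $e$, some $l$ satisfies $\langle e,x-y_l(t)\rangle\ge\rho$. Taking $e$ in the direction of $\phi_i(t,x;a)$ and using (4), we obtain the required bound:

$$\rho\,|\phi_i(t,x;a)|\le R\sum_l|v_l(t)|+R^2\kappa(t).\tag{10}$$

Next we show that $U(a)\cap U(b)=\emptyset$ for $a\ne b$. Suppose $p$ belongs to both sets. The convex set $(a+(n-1)\mathcal X)/n$ contains $S(a)$, and hence $p$. So some $r\in\mathcal X^n$ has $r_i=a$ and $\bar r=p$. Let $y$ be a trajectory for this problem. All its components tend to $p$.

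Change $r_i$ to $b$. By (10), applied to both $a$ and $b$, the curve $y$ solves the new equations up to an input that is integrable at infinity. Start an exact trajectory of the new problem from $y(t_0)$ at time $t_0$. By Lemma 2, its distance from $y$ is uniformly as small as we wish when $t_0$ is large. But its components must tend to $p+(b-a)/n$, a contradiction.

A family of disjoint open subsets of $\mathbb R^m$ has only countably many nonempty members. For every other $a$, the convex hull of $S(a)$ has empty interior, so $S(a)$ lies in a hyperplane. ∎

### 4.2 Nearly minimal energy in any dimension

We prove Theorem 4. The law performs successive sweeps $k=1,2,\dots$. In each, a spherical wave contracts towards a candidate minimizer.

*Step 1: the law.* Fix a countable dense set $Z\subset\mathcal X$. Let $(z_k,\rho_k)$ be a sequence in which every element of $Z\times\{1,\frac12,\frac13,\dots\}$ occurs infinitely often. Put

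$$\theta_k=\frac{\eta\rho_k}6,\qquad \gamma_k=\frac1{2k^2},\qquad \varepsilon_k=\frac{\eta\,2^{-k}}3,\qquad S_k=k+1-\rho_k.$$

Write $\mathcal X\setminus B(z_k,\theta_k)$ as a union of nonempty compact sets $C_1,\dots,C_{N_k}$ of diameter at most $1/k$. Define the tests

$$g_l(f)=\frac12\operatorname{sat}\Big(\frac{\min_{C_l}f-f(z_k)}k\Big)-\gamma_k\in[-1,1].\tag{11}$$

If that set is empty, take $N_k=1$ and $g_1=0$. Choose $0<h_k\le\rho_k/2$ such that

$$4(N_k+1)h_k/\gamma_k\le\varepsilon_k.\tag{12}$$

The sweep has a clock $s\in[0,S_k]$. Let $l(s)$ run cyclically through $1,\dots,N_k$, keeping each value for a slot of length $2h_k/\gamma_k$. Define

$$\psi_k(s,x;f)=w\Big(\frac{k+1-s-|x-z_k|}{h_k}\Big)\big(1+g_{l(s)}(f)\big)\frac{z_k-x}{|z_k-x|},$$

with value $0$ at $x=z_k$. This field vanishes on $B(z_k,\rho_k/2)$ and has norm at most $2$. Its Lipschitz constant in $x$ is at most $2(1/h_k+2/\rho_k)\le\Lambda_k:=4/h_k$. During sweep $k$, apply

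$$u_i=\dot s\,\psi_k(s,x_i;f_i),\qquad \dot s=\min\Big\{\sigma_k,\frac{\kappa(t)}{\Lambda_k}\Big\},\qquad \sigma_k=\frac{\varepsilon_k}{4k^2\Lambda_ke^{\Lambda_kS_k}}.$$

Every sweep ends, because $\kappa$ is bounded and nonintegrable. Every sweep lasts at least one unit of time, so the sweeps fill $[0,\infty)$. Both $k$ and $s$ are functions of $t$ fixed in advance. This is therefore a local law, and (a) holds. Since $\sigma_k\to0$, (2) also gives $D(t)\to0$.

*Step 2: reduction to one equation.* Let $[a,b]$ be the part of sweep $k$ after $t_0$. Define $y$ on $[a,b]$ by

$$\dot y=\frac1n\sum_i u_i^0,\qquad u_i^0=\dot s\,\psi_k(s,y;f_i),\qquad y(a)=\bar x(a).$$

Put $\chi(t)=\frac1n\sum_i\int_a^t|u_i-u_i^0|\,d\tau$. Then $|\bar x-y|\le\chi$ and $\dot\chi\le\dot s\Lambda_k(D+\chi)$. Integrating (2) gives

$$\lambda_2\int_{t_0}^bD\,dt\le D(t_0)+2\sum_{j\le k}S_j\le4k^2(1+D(t_0)).$$

By Gronwall's inequality and the choice of $\sigma_k$,

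$$\chi(b)\le\varepsilon_k\Gamma,\qquad \Gamma:=\frac{1+D(t_0)}{\lambda_2}.\tag{13}$$

The $u_i^0$ are nonnegative multiples of one vector, so $\frac1n\sum_i|u_i^0|=|\dot y|$. Hence $E[a,b]\le\ell+\varepsilon_k\Gamma$, where $\ell$ is the length of the path of $y$.

The point $y$ moves radially towards $z_k$. Its position relative to the wave, $\xi=(k+1-s-|y-z_k|)/h_k$, satisfies

$$h_k\frac{d\xi}{ds}=w(\xi)\big(1+\bar g_{l(s)}\big)-1,\qquad \bar g_l=\frac1n\sum_i g_l(f_i).\tag{14}$$

*Step 3: energy.* Let $k\ge\max_i(\max_{\mathcal X}f_i-\min_{\mathcal X}f_i)$, so that the saturation in (11) is inactive. There are two cases.

Suppose $|z_k-x^*|\ge\theta_k$. Then $x^*\in C_l$ for some $l$, and

$$\bar g_l\le\frac{F(x^*)-F(z_k)}{2k}-\gamma_k\le-\gamma_k.$$

By (14), $\xi$ falls by at least $2$ during a full slot with this index. The sets $\{\xi\le1\}$ and $\{\xi\le-1\}$ are forward invariant, and $y$ moves only when $|\xi|<1$. All motion therefore occurs within a clock interval of $N_k+1$ slot lengths. Since $|dy/ds|\le2$, (12) gives $\ell\le\varepsilon_k$.

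Suppose instead that $|z_k-x^*|<\theta_k$. Whenever $y$ moves, $|y-z_k|\ge\rho_k/2$, and so $|z_k-x^*|\le\frac\eta3|y-z_k|$. The cosine of the angle between $z_k-y$ and $x^*-y$ is then at least

$$\frac{1-\eta/3}{1+\eta/3}\ge\frac1{1+\eta}.$$

Thus $\frac d{dt}|y-x^*|\le-|\dot y|/(1+\eta)$.

In both cases,

$$\ell\le(1+\eta)\big(|y(a)-x^*|-|y(b)-x^*|\big)+3\varepsilon_k.$$

Together with (13), this yields

$$E[a,b]\le(1+\eta)\big(V(a)-V(b)\big)+3\varepsilon_k(1+\Gamma).\tag{15}$$

The finitely many earlier sweeps use finite energy, so summing (15) shows that the total energy is finite. Under the hypothesis of (c), (15) holds for every sweep, and $\sum_k3\varepsilon_k=\eta$ gives (8).

*Step 4: the limit.* Finite energy implies that $\bar x$ converges. Fix $\rho\in\{1,\frac12,\frac13,\dots\}$ and let $\theta=\eta\rho/6$. By compactness and uniqueness of $x^*$, there is $\beta>0$ such that $F\ge F(x^*)+2\beta$ on $\mathcal X\setminus B(x^*,\theta/2)$. Choose $z\in Z$ with $|z-x^*|<\theta/2$ and $F(z)<F(x^*)+\beta$. Then $F\ge F(z)+\beta$ on $\mathcal X\setminus B(z,\theta)$.

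Take a large $k$ with $(z_k,\rho_k)=(z,\rho)$. Uniform continuity gives $\frac1n\sum_i\min_{C_l}f_i\ge F(z)+\beta/2$ for every cell. Hence all $\bar g_l\ge0$ once $1/k\le\beta/2$. Since $\bar x$ is bounded, $\xi\ge0$ at the start of the sweep.

On $-1\le\xi\le0$, (14) gives $h_k\,d\xi/ds\ge\xi$, so $\xi$ cannot become negative. Thus $|y(b)-z|\le\rho$ and $V(b)\le2\rho+\varepsilon_k\Gamma$. Letting $k\to\infty$ along these sweeps, and then $\rho\to0$, gives $\bar x\to x^*$. As $D\to0$, (b) follows. ∎

### 4.3 A gradient law for scalar states

We prove Theorem 6. The law consists of stages, each with parameters $p>0$, $\gamma\in(0,\frac14]$ and $\Delta\in(0,1]$. Put

$$h=\frac{\Delta}{6\ln(1/\gamma)},\qquad \delta=\frac{h\gamma}2,\qquad v=\frac{\min\{1,\lambda_2\}\,\delta}{2\sqrt n},$$

and note that $2\delta\le\Delta$. Define a periodic wave and a modified derivative by

$$W(\zeta)=w\Big(\frac{\operatorname{dist}(\zeta,p\mathbb Z)}h\Big),\qquad q_i(x)=\operatorname{sat}\Big(f_i'(x)+\frac2\delta\big(x-P_{\mathcal X}(x)\big)\Big).$$

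A stage begins with a pause of length $\lambda_2^{-1}\ln(\sqrt n/\delta)$, during which $u_i=0$. An upward pass and a downward pass follow, with respective inputs

$$u_i=vW(x_i-s)\Big(1-\gamma-\frac{q_i(x_i)}2\Big),\qquad u_i=-vW(x_i+s)\Big(1-\gamma+\frac{q_i(x_i)}2\Big).\tag{16}$$

In each pass, $s$ increases from $0$ to $2p$ at speed $v$.

The last factors in (16) lie in $[\frac14,\frac32]$, so the inputs never have opposite signs. Since $q_i$ is nondecreasing and $W$ is $1/h$-Lipschitz, both passes have expansion rate $3v/(2h)\le1$. Taking $\kappa=0$ in the pause, we get

$$\int_{\text{stage}}\kappa\,dt=\frac{6p}h=\frac{36\,p\ln(1/\gamma)}\Delta.\tag{17}$$

For $d>0$, let

$$\omega(d)=\min\big(\{1\}\cup\{|F'(x)|:x\in\mathcal X,\ |x-x^*|\ge d\}\big).$$

Strict convexity gives $\omega(d)>0$. If $F$ is $\mu$-strongly convex on $\mathcal X$ and $d\le1$, then $\omega(d)\ge\mu d$.

**Lemma 8.** Suppose a stage occupies $[a,b]$ and $D(a)\le1$. Then $D\le\delta/\sqrt n$ during both passes, and:

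(i) $E[a,t]\le V(a)-V(t)+4\Delta$ for all $t\in[a,b]$;

(ii) if $V(a)\le p$, $\Delta\le d$ and $4\gamma\le\omega(d)$, then $V(b)\le3d$.

*Proof.* By (2), the pause reduces $D$ to at most $\delta/\sqrt n$, and the bound $|u_i|\le3v/2$ keeps it there. In particular, $|x_i-\bar x|\le\delta$ during the passes.

The nondecreasing function $q=\frac1n\sum_iq_i$ equals $F'$ on $[0,1]$. It equals $-1$ on $(-\infty,-\delta]$ and $1$ on $[1+\delta,\infty)$. Optimality of $x^*$ therefore gives

$$q(x^*+\delta)\ge0,\qquad q(x^*-d-\delta)\le-\omega(d).\tag{18}$$

Consider the upward pass. Write $y(s)=\bar x$ and $\zeta=y-s$, with primes denoting $d/ds$. The function $y$ is nondecreasing. We have $W(x_i-s)\le W^+(\zeta)$, where

$$W^+(\zeta)=w\Big(\frac{(\operatorname{dist}(\zeta,p\mathbb Z)-\delta)_+}h\Big).$$

Once $y\ge x^*+2\delta$, all $x_i\ge x^*+\delta$, and (18) gives $y'\le(1-\gamma)W^+(\zeta)$. From then on $\zeta$ decreases, and

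$$y'\le-Q(\zeta)\zeta',\qquad Q=\frac{(1-\gamma)W^+}{1-(1-\gamma)W^+}.$$

The integral of $Q$ over one period is at most

$$\frac{2\delta}\gamma+2h\int_0^1\frac{1-\gamma}{1-(1-\gamma)\tau}\,d\tau=h+2h\ln\frac1\gamma.$$

Since $\zeta'\ge-1$, the variable $\zeta$ falls by at most two periods. The total distance that $y$ travels above $x^*$ is therefore at most

$$2\delta+2h+4h\ln(1/\gamma)\le\Delta.\tag{19}$$

By reflection, the mean travels at most $\Delta$ below $x^*$ in the downward pass.

Because the inputs share a sign, the energy equals the distance travelled by the mean. This distance is the decrease of $V$ plus twice the distance travelled away from $x^*$. This proves (i).

For (ii), we claim that an upward pass with $y(0)\ge x^*-p-\Delta$ ends with $y\ge x^*-d-2\delta$. Otherwise, all $x_i\le x^*-d-\delta$ throughout the pass. Let $c$ be the largest element of $p\mathbb Z$ with $c\le y(0)$. Whenever $y=c+s$, we have $W(x_i-s)\ge1-\gamma/2$, and (18) gives

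$$y'\ge(1-\gamma/2)(1+\gamma)>1.$$

Hence $y\ge c+s$ throughout. It follows that $y(2p)>y(0)+p\ge x^*-d$, a contradiction.

By the claim and (19), the upward pass ends with $\bar x\in[x^*-d-2\delta,\ x^*+p+\Delta]$. Their reflected versions show that the downward pass ends with

$$\bar x\in[x^*-d-2\delta-\Delta,\ x^*+d+2\delta].$$

Since $2\delta\le\Delta\le d$, (ii) follows. ∎

Now let $N\ge1$ be the least integer with $4^{-N}\le\eta/4$. Run stages $k=0,1,\dots$ with

$$\gamma_k=\frac{\mu4^{-k}}{48},\qquad \Delta_k=\frac{\eta}{48(k+1)^2},\qquad p_k=\begin{cases}4^{-k},&k<N,\\ k,&k\ge N.\end{cases}$$

Let $T$ be the end of stage $N-1$. Note that $4\sum_k\Delta_k\le\eta/7$.

The inputs tend to zero, so $D\to0$ from any initial time and state. Lemma 8 thus applies to all late stages. By (i), the energy is finite and $V$ converges. For each fixed $d>0$, the conditions of (ii) hold for large $k$, so the limit of $V$ is zero. This proves (a).

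If $t_0=0$ and $D(0)\le1$, the lemma applies to every stage. Summing (i) proves (b).

For (c), start from $V(0)\le1$ and apply (ii) with $d=4^{-k}/12$ for $k<N$. This is allowed because $d>\eta/48\ge\Delta_k$ and $4\gamma_k=\mu d$. Induction gives $V(T)\le4^{-N}\le\eta/4$. For $t\ge T$, (i) gives $V(t)\le\eta/4+\eta/7$, while $|x_i-\bar x|\le\sup_k\delta_k\le\eta/96$. This proves (c).

Finally, (17) gives

$$\int_0^T\kappa\,dt\le\frac{1728}\eta\sum_{k\ge0}(k+1)^24^{-k}\ln\frac{48\cdot4^k}\mu\le\frac{C\ln(2/\mu)}\eta.$$

For $k<N$ we have $p_k/\gamma_k=48/\mu$. Stage $k$, including its pause, therefore lasts $O(1/h_k)=O((k+1)^3/\eta)$, with constants depending on $n,\lambda_2,\mu$. Since $N=O(\ln(2/\eta))$, (9) follows. ∎

### 4.4 Lower bound on the trade-off

We prove Theorem 7. The idea is that a node which ought to move cannot distinguish its situation from one in which the network is already optimal.

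Put $e=n\eta\le1/48$, and split the nodes into two groups of size at least $n/3$. Fix $p\in[\frac13,\frac12]$. Give one group the set-point $\frac12$, and give the other the common set-point in $[0,\frac12]$ that makes $\bar r=p$. Start all nodes at $p$. By hypothesis, $\sum_j\int_0^T|u_j|\,dt\le e$. By (3), all states stay within $e$ of $p$.

Doing this for each group gives, for every node $i$, a curve $y_i^p$ with input $v_i^p(t)=\phi_i(t,y_i^p(t);\frac12)$ such that

$$|y_i^p(t)-p|\le e,\qquad \sum_i\int_0^T|v_i^p|\,dt\le2e.\tag{20}$$

Let $N=\lfloor1/(48e)\rfloor\ge1/(96e)$ and $p_l=\frac13+\frac l{8N}$ for $0\le l<N$.

Now give all nodes the set-point $\frac12$ and start them at $0$. The function $M=\max_ix_i$ satisfies $M(T)\ge\frac12-\eta>\frac{11}{24}$. So there is a time interval on which $M$ passes from $\frac38$ to $\frac{11}{24}$ while staying between these values.

At almost every time in this interval, $\dot M=\dot x_i$ for a maximizing node $i$, and the coupling term of that node is nonpositive. Choose $l$ with $p_l\le M-e<p_l+\frac1{8N}$. By (20),

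$$0\le M-y_i^{p_l}\le\frac1{8N}+2e\le14e.$$

Hence (4) gives

$$\dot M\le\phi_i(t,M;\tfrac12)\le\sum_{j,l'}|v_j^{p_{l'}}(t)|+14e\,\kappa(t).$$

Integrating over the interval yields

$$\frac1{12}\le2Ne+14e\int_0^T\kappa\,dt\le\frac1{24}+14e\int_0^T\kappa\,dt,$$

which is the stated bound. ∎

### 4.5 Gradient information in higher dimensions

For $m\ge2$, the gradient at the current state no longer suffices to approach (7).

**Proposition 9.** Let $m\ge2$ and let $\mathcal X$ be the closed ball of radius $3$ about $0$. There are an absolute constant $c>0$ and two problems satisfying A2 with the following property. If a law $u_i=\phi_i(t,x_i,\nabla f_i(x_i))$ solves both, then on one of them the trajectory from $x(0)=0$ has $E[0,\infty]\ge V(0)+c/n$.

*Proof.* Let $e_1,e_2$ be coordinate vectors and $a_\pm=(e_1\pm e_2)/\sqrt2$. In problem $\pm$, every node has the cost

$$f^\pm(x)=\tfrac12|x-3e_1|^2+\tfrac12\big(\langle a_\pm,x\rangle-1\big)_+^2.$$

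The minimizers are $3e_1-\frac12(3/\sqrt2-1)a_\pm$. They lie in $\mathcal X$, outside the unit ball, and have distinct unit directions $d_\pm$.

The two gradients agree on the unit ball. So the trajectories agree until the first time $t_1$ at which a node reaches the unit sphere. By (3), $E[0,t_1]\ge1/n$. By (2), the excess energy in problem $\pm$ equals

$$\frac1n\sum_i\int_0^\infty\big(|u_i|-\langle u_i,d_\pm\rangle\big)\,dt.$$

The integrands are nonnegative. Restricting them to $[0,t_1]$ and averaging over the two signs gives at least $c/n$, where $c=1-\frac12|d_++d_-|>0$. ∎

## 5. APPLICATION TO THERMALLY COUPLED ZONES

The example of Liu et al. (2014) has four zones, each of heat capacity $100$ kJ/°C, with admissible temperatures $[23,28]$ °C. The initial temperatures are $29,30,31,32$ °C, and the set-points are $25,25.5,26,26.5$ °C. The optimum is $25.75$ °C, so by (7) any controller must use at least $400(30.5-25.75)=1900$ kJ.

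Their controller has $\alpha(t)=(t+1)^{-0.8}$. For large $t$, zone $i$ receives the power $-200\alpha(t)(T_i-T_{i,0})$ kW, where $T_i$ is its temperature and $T_{i,0}$ its set-point. Since $\sum_i|T_i-T_{i,0}|\to2$, the total consumption is asymptotic to $2000\,t^{1/5}$ kJ. It diverges for every other admissible gain as well.

To apply Theorem 6, put $x_i=(T_i-23)/5$, $r_i=(T_{i,0}-23)/5$ and $f_i(x)=(x-r_i)^2/4$. Then $|f_i'|\le1$ on $[0,1]$, $D(0)<1$, and one unit of $E$ is $2000$ kJ. With $\eta=0.01$, the law (16) converges to the optimum and uses at most $1920$ kJ over the infinite horizon. It never heats one zone while cooling another.

For their second choice of set-points, $26,27,32,33$ °C, the optimum is the boundary value $28$ °C. From the same initial temperatures, the same law uses at most $1020$ kJ, against a minimum of $1000$ kJ.

These figures are limits within the model, which has a common clock, exact measurements and no heat loss. The waves are narrow and slow, and the constants have not been tuned for practical use.

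## 6. CONCLUSION

For diffusively coupled nodes without communication or memory, finite energy requires the persistence of the gradient gain to be replaced by persistence of the expansion rate. For bounded continuous rates this condition is also sufficient, and the centralized minimum can be approached on bounded classes of problems. In the scalar strongly convex case on a fixed network, excess energy and total expansion are inversely proportional, up to constants.

The bounds in Theorems 6 and 7 differ by a factor of order $n$ for fixed $\mu$, so the dependence on network size remains open. So does the sharp trade-off in higher dimensions.
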